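\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{model}{Model}
\newtheorem{takeaway}{Take-away}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Comp}{\mathcal{C}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ania}{\mathfrak{C}_{\mathrm{ania}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\df}{df}

\title{Oblivious compression in least-squares regression:\\ optimal noise covariance with applications to minimax rates}
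\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressing the stochastic gradients of least-squares regression usually adds noise in directions where the features' covariance $H$ is small. The limit variance of averaged SGD then grows with the condition number. Philippenko and Dieuleveut computed this effect for several standard compressors. We ask how small it can be made by a compressor that sends $b$ bits and whose encoder, like theirs, does not know the eigenvectors of $H$.

The answer is given by the level $\tau$ that solves $\frac12\log_2\det(\Id+H/\tau)=b$. We construct an unbiased $b$-bit compressor with noise covariance at most $C(H+\tau\Id)$. We prove a matching lower bound in every eigendirection, for every encoder and decoder, with a fixed number of leading eigenvalues omitted from the determinant. All constants are universal. We deduce the number of bits needed to keep the noise proportional to $H$, and minimax rates at every horizon $K$. For eigenvalues decaying as $j^{-\alpha}$, the rate is $K^{-\alpha/(\alpha+1)}+(b^\alpha K)^{-\alpha/(2\alpha+1)}$.
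\end{abstract}

\section{Introduction}

In distributed and federated learning, clients save bandwidth by quantizing or projecting their gradients \citep{qsgd}. On least-squares regression (LSR), this has a cost that a bound on the compressor's variance does not reveal. Without compression, the gradient noise at the optimum is \emph{structured}: its covariance is proportional to the Hessian $H$. This is why averaged SGD reaches the rate $d/K$ however small the least eigenvalue $\mu$ of $H$ is \citep{bm}. \citet{pd} show that with an unbiased compressor the leading term is $\Tr(\ania H^{-1})/K$, where $\ania$ is the covariance of the compressed gradient at the optimum. They find that quantization, sparsification and sketching all add an unstructured component to $\ania$. Of the schemes they study, only partial participation avoids this, and it does so by occasionally sending the whole vector.

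A client that knows $H$ can adapt its compressor to it, as proposed by \citet{shr}. The schemes above do not do this: their encoders are fixed beforehand. It is not clear whether the unstructured noise comes from these particular schemes or is forced on every such encoder.

Existing lower bounds do not decide the matter. The bounds of \citet{bho} control the trace of the Fisher information in a $b$-bit message. The optimization bounds of \citet{acmt} and \citet{kim}, the latter matched by \citet{jgc}, are worst-case or isotropic. All of them allow the encoder to be adapted to the problem, so they cannot detect a cost of not knowing $H$. Spectrum-dependent analyses of low-precision SGD \citep{ztlz,wm} concern given quantization models. The closest question is that of \citet{hop}, who quantize an isotropic vector under a quadratic distortion known to the encoder but not to the decoder. Their random-coding rate has the same log-determinant form as ours, and they show that the decoder's ignorance costs at most $0.11$ bit per coordinate. In our problem the encoder is the ignorant party, and the cost per coordinate turns out to be unbounded.

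\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
Given the spectrum of $H$ and a budget of $b$ bits, what is the smallest covariance $\ania$ that a compressor can achieve if its encoder does not know the eigenvectors of $H$?
\end{minipage}}
\medskip

The answer can be summarized in three points.

\begin{takeaway}
The best covariance is of order $H+\tau\Id$, where $\frac12\log_2\det(\Id+H/\tau)=b$. A hashed Gaussian sketch attains it, provided that the server uses $H$ when decoding.
\end{takeaway}
\begin{takeaway}
Structured noise requires messages of about $\frac12\log_2\det(\Id+H/\mu)$ bits. An encoder that knows $H$ needs only $d$ bits.
\end{takeaway}
\begin{takeaway}
The loss is a loss of Fisher information. Biased decoding and algorithms other than SGD do not repair it.
\end{takeaway}

We fix the spectrum and let the eigenvectors vary.

\begin{model}\label{model}
Let $D=\Diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d=\mu>0$ and $\Tr D\le1$. The class $\mathcal P(D)$ contains the laws of all $x\in\R^d$ such that $H:=\E[xx^\top]=QDQ^\top$ for some orthogonal $Q$, and
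\[
\|\langle u,x\rangle\|_{L^8}\le 7\,\|\langle u,x\rangle\|_{L^2}\qquad\text{for all }u\in\R^d .
\]
The output is $y=\langle x,w_*\rangle+\varepsilon$, where $\|w_*\|\le1$ and $\varepsilon\sim\Nor(0,1)$ is independent of $x$. We write $F(w)=\frac12\E(\langle x,w\rangle-y)^2$ and $g(w)=(\langle x,w\rangle-y)x$.
\end{model}

\begin{definition}[Oblivious compressor]
An \emph{oblivious $b$-bit compressor} is a map $\Comp(z)=\Dec(\Enc(z,U),U)$, where $U$ is a shared random seed independent of the data and $\Enc$ takes at most $2^b$ values, $b\in\mathbb N^*$. The encoder may depend on $D$, but is the same for all laws in $\mathcal P(D)$. The decoder may depend on the law of $x$. The compressor is \emph{unbiased} if $\E[\Comp(z)]=z$ for all $z\in\R^d$. We set $\ania=\E[\Comp(g(w_*))^{\otimes2}]$.
\end{definition}

Any finite-precision implementation of the operators in \citet{pd} is oblivious, with $b$ the length of its longest message.

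\paragraph{Difficulties, contributions and outline.}
The main difficulty is the lower bound. An encoder can partition $\R^d$ into arbitrarily irregular cells, and such cells are useful, since hashing lets the decoder exploit $H$. We must show that no partition resolves a direction of variance much smaller than $\tau$, and we must do so without losing factors of $d$.
\begin{enumerate}
\item Section~\ref{sec:main} bounds the Fisher information in each eigendirection (Theorem~\ref{thm:lower}) and gives a compressor that matches this bound (Theorem~\ref{thm:upper}).
\item Section~\ref{sec:app} deduces the optimal limit variance, the bit cost of structured noise, and finite-horizon minimax rates.
\end{enumerate}
The proofs are in the supplementary material.

\paragraph{Notations.}
The letters $c,C$ denote positive universal constants that may change from line to line. We write $\preccurlyeq$ for the order on symmetric matrices, $z^{\otimes2}=zz^\top$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The columns of $Q$ are $q_1,\dots,q_d$, and $\E_Q$ is the expectation under Haar measure. The standard Gaussian density is $\varphi$, and $|\rho|$ is the total mass of a measure $\rho$.

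\section{Optimal noise covariance of oblivious compressors}\label{sec:main}

\subsection{Definition of the noise level}

\begin{definition}[Noise level]
Let $n_0=123$. Define $\tau_b^+$ and $\tau_b^-$ by
\[
\frac12\sum_{j=1}^d\log_2\Big(1+\frac{\lambda_j}{\tau_b^+}\Big)=b,
\qquad
\frac12\sum_{j=n_0+1}^d\log_2\Big(1+\frac{\lambda_j}{\tau_b^-}\Big)=b,
\]
with $\tau_b^-=0$ if $d\le n_0$.
\end{definition}

We have not optimized $n_0$. For $d>n_0$, let $d_b=\sum_{j>n_0}\lambda_j/(\lambda_j+\tau_b^+)$ be the effective dimension. Appendix~\ref{app:tech} shows that
\begin{equation}\label{eq:levels}
\tau_b^+\,(1+\lambda_1/\tau_b^+)^{-n_0/d_b}\le\tau_b^-\le\tau_b^+ .
\end{equation}
Thus the two levels agree up to a constant whenever $\log(1+\lambda_1/\tau_b^+)=O(d_b)$. They can differ when a few eigenvalues dominate the determinant, and our bounds need not match in that case.

\subsection{Lower bound}

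Let $\tilde x$ be a random vector with second moment $D$ and let $x=Q\tilde x$. For a deterministic encoder and a given $Q$, the law of the message $M=\Enc(g(w))$ depends on $(w,w_*)$ only through $v=Q^\top(w-w_*)$. Its Fisher information about $v_i$ is
\[
I_i(Q,v)=\sum_M\frac{(\partial_{v_i}\PP_v(M))^2}{\PP_v(M)} .
\]
The uncompressed pair $(x,y)$ carries information $\lambda_i$.

\begin{theorem}[Information in each eigendirection]\label{thm:lower}
For all $D$ and $b$, there is a random vector $\tilde x$ with second moment $D$ and law in $\mathcal P(D)$ such that, for every measurable encoder with at most $2^b$ values and every $i$,
\[
\E_Q\Big[\sup_{\|v\|\le2}I_i(Q,v)\Big]\le C\,\frac{\lambda_i^2}{\lambda_i+\tau_b^-}.
\]
\end{theorem}

Below the noise level, the information is quadratic in $\lambda_i$ instead of linear. The supremum is inside the expectation, so the bound allows the server to choose its query with full knowledge of $Q$. The proof is in Appendix~\ref{app:lower}.

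\begin{remark}[Gaussian features]\label{rem:gauss}
The vector $\tilde x$ is a mixture of Gaussian vectors. The same proof works for $\tilde x\sim\Nor(0,D)$ if $\tau_b^-$ is replaced by the solution $\tau$ of $\frac12\sum_{j>n_0}\max\{0,\log_2(\lambda_j/\tau)\}=b$.
\end{remark}

\subsection{Upper bound}

\begin{theorem}[A matching compressor]\label{thm:upper}
For all $D$ and $b$, there is an unbiased oblivious $b$-bit compressor, whose decoder depends on the law of $x$ only through $H$, such that under Model~\ref{model}, for all $\|w\|\le1$,
\[
\E\big[\Comp(g(w))^{\otimes2}\big]\preccurlyeq C\,(H+\tau_b^+\Id).
\]
\end{theorem}

The compressor is built in Appendix~\ref{app:upper}. The client sketches its gradient, locates the sketch in a dyadic grid of random width, and sends a hash of the cell. The server searches for that cell in an ellipsoid determined by $H$.

Binning with side information is due to \citet{sw} and \citet{wz}, and was used for gradients by \citet{mjst}. The log-determinant is the Berger--Tung rate of distributed Gaussian source coding \citep[see][]{oe}. Our construction attains this rate, up to a constant factor in $\tau$, for a single non-Gaussian vector, with $b$ possibly much smaller than $d$, and with no bias on any input.

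\section{Application to compressed LSR}\label{sec:app}

The results of this section are proved in Appendix~\ref{app:rates}.

\subsection{Limit variance and the cost of structured noise}

\begin{corollary}\label{cor:trace}
With the infimum taken over unbiased oblivious $b$-bit compressors,
\[
c\,\big(d+\tau_b^-\Tr D^{-1}\big)\le\inf_{\Comp}\sup_{\mathcal P(D)}\Tr(\ania H^{-1})\le C\,\big(d+\tau_b^+\Tr D^{-1}\big).
\]
Moreover, let $a\ge1$. If such a compressor satisfies $\ania\preccurlyeq aH$ on all of $\mathcal P(D)$, then
\[
b\ge\frac12\sum_{j>n_0}\log_2\Big(1+\frac{\lambda_j}{Ca\mu}\Big).
\]
Conversely, $b\ge\frac12\sum_{j\ge1}\log_2(1+\lambda_j/(a\mu))$ bits suffice for $\ania\preccurlyeq CaH$.
\end{corollary}

For comparison, an encoder that knows $H$ can apply Theorem~\ref{thm:upper} to $(dH)^{-1/2}g$, with $D=\Id/d$. This gives $\ania\preccurlyeq C(1+d/b)H$, so $d$ bits are enough for it.

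The corollary also explains the special place of partial participation in \citet{pd}. When $d>n_0+1$, no bounded message length keeps the noise of an oblivious compressor structured uniformly over spectra. A scheme with this property must sometimes send long messages.

\subsection{Convergence rates for arbitrary algorithms}

We now drop unbiasedness and let the server run any algorithm.

\begin{definition}[Minimax risk]
A \emph{protocol} fixes $K$ oblivious $b$-bit encoders. At step $k$, the server picks $w_k$ in the unit ball and receives $\Enc_k(g_k(w_k),U_k)$, computed from a fresh observation. It finally outputs some $\hat w\in\R^d$. Its choices may depend on past messages, on all seeds, and on the law of $x$. We let $\mathcal R_K(D,b)$ be the infimum over protocols of $\sup\E[F(\hat w)-F(w_*)]$, the supremum being over $\mathcal P(D)$ and $\|w_*\|\le1$.
\end{definition}

\begin{theorem}[Minimax rates]\label{thm:rates}
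Set $\lambda_{d+1}=0$ and
\[
\Psi_K(\tau)=\min_{0\le m\le d}\Big\{\lambda_{m+1}+\frac1K\sum_{i\le m}\Big(1+\frac{\tau}{\lambda_i}\Big)\Big\}.
\]
For all $D$, $b$ and $K$,
\[
c\,\Psi_K(\tau_b^-)\le\mathcal R_K(D,b)\le C\,\Psi_K(\tau_b^+).
\]
If the server knows only $D$, there are still protocols such that
\[
\limsup_{K\to\infty}\;K\sup\E[F(\hat w)-F(w_*)]\le C\,(d+\tau_b^+\Tr D^{-1}).
\]
\end{theorem}

Since $K\Psi_K(\tau)\to d+\tau\Tr D^{-1}$, the server's knowledge of $H$ does not affect these bounds in the limit.

\subsection{Polynomially decaying spectra}

\begin{corollary}\label{cor:power}
Let $\alpha>1$, $\lambda_j=j^{-\alpha}/\sum_{l\ge1}l^{-\alpha}$ and $d\ge\max(b,n_0+1)$. Then $\tau_b^-\asymp\tau_b^+\asymp b^{-\alpha}$. If also $d\ge K$, then
\[
\mathcal R_K(D,b)\asymp K^{-\frac{\alpha}{\alpha+1}}+(b^\alpha K)^{-\frac{\alpha}{2\alpha+1}} .
\]
The implied constants depend only on $\alpha$, and the lower bound holds for Gaussian features.
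\end{corollary}

\textbf{Interpretation.}
With its usual decoder, a Gaussian sketch made of $h\le d/2$ real numbers has covariance of order $H+h^{-1}\Tr(H)\Id$ \citep{pd}. For the decay $\alpha=4$ used in that paper's experiments, the optimal isotropic level is $b^{-4}$, against $h^{-1}$ for this sketch.

The uncompressed rate $K^{-\alpha/(\alpha+1)}$ is preserved exactly when $b\gtrsim K^{1/(\alpha+1)}$. An encoder that knows $H$ can whiten and send the $m$ leading coordinates, with risk $O(\lambda_{m+1}+m(1+m/b)/K)$. For fixed $b$ this gives $K^{-\alpha/(\alpha+2)}$, whereas oblivious encoders are limited to $K^{-\alpha/(2\alpha+1)}$. Obliviousness therefore changes the exponent of the rate.

\section{Conclusion and open directions}

\textbf{Conclusion.}
The unstructured noise found by \citet{pd} cannot be avoided by an oblivious encoder with short messages, although standard schemes can produce much more of it than necessary. Its optimal level solves one log-determinant equation. That level governs both the limit variance and the finite-horizon minimax risk.

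\textbf{Open directions.}
Our constants are large, and the lower bound shows no effect of compression for $d\le n_0$. The smallest admissible $n_0$ is unknown. Our decoder searches a list of size exponential in $b$, and an efficient version would be useful. Finally, the finite-horizon upper bound uses the server's knowledge of $H$. We remove this assumption only in the limit $K\to\infty$.

\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

Appendix~\ref{app:tech} lists the classical tools. Appendices~\ref{app:lower} and~\ref{app:upper} prove Theorems~\ref{thm:lower} and~\ref{thm:upper}, and Appendix~\ref{app:rates} proves the results of Section~\ref{sec:app}.

\section{Technical results}\label{app:tech}

\paragraph{Information in a statistic.} If an experiment has score $S$, then a statistic $M$ has Fisher information $\E[(\E[S\mid M])^2]$.

\paragraph{Van Trees' inequality \citep{gl}.} Let $\theta$ have density $\rho^{-1}\cos^2(\pi\theta/2\rho)$ on $[-\rho,\rho]$. Suppose that the observation takes finitely many values, with probabilities that are positive and smooth in $\theta$, and has Fisher information $I(\theta)$. Then every estimator satisfies $\E(\hat\theta-\theta)^2\ge(\E I(\theta)+\pi^2/\rho^2)^{-1}$.

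\paragraph{Glaeser's inequality \citep{glaeser}.} If $\phi\ge0$ is $C^2$ on $\R$, then $\phi'^2\le2\|\phi''\|_\infty\phi$. Hence $\sqrt\phi$ is Lipschitz with constant $(\|\phi''\|_\infty/2)^{1/2}$.

\paragraph{Gaussian likelihood ratios and volumes.} For a symmetric $E$ with $\|E\|<1$, the density of $\Nor(0,\Id+E)$ with respect to $\Nor(0,\Id)$ has second moment $\det(\Id-E^2)^{-1/2}$. The unit ball of $\R^n$ has volume at most $(2\pi e/n)^{n/2}$.

\paragraph{Proof of \eqref{eq:levels}.} Let $\phi(\tau)=\sum_{j>n_0}\ln(1+\lambda_j/\tau)$. By definition,
\[
\phi(\tau_b^-)-\phi(\tau_b^+)=\sum_{j\le n_0}\ln(1+\lambda_j/\tau_b^+)\in\big[0,\;n_0\ln(1+\lambda_1/\tau_b^+)\big].
\]
Thus $\tau_b^-\le\tau_b^+$. Since $-\tau\phi'(\tau)\ge d_b$ for $\tau\le\tau_b^+$, the left side is at least $d_b\ln(\tau_b^+/\tau_b^-)$. \qed

\section{Lower bound on the information}\label{app:lower}

\subsection{Proof principle}

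To carry information on $v_i$, the message must help to guess the sign of $\langle q_i,x\rangle$. We show that the law of the message given $\langle q_i,x\rangle=t$ is smooth in $t$ at scale $\sqrt\tau$. There are three steps.
\begin{enumerate}
\item A measure that gives little mass to small balls has smooth random projections (Lemma~\ref{lem:proj}).
\item Up to a change of measure, a random rotation contains a random shear. This transfers the smoothness to the law of the message (Lemma~\ref{lem:rot}).
\item Conditioning reduces the regression model to the setting of Lemma~\ref{lem:rot}.
\end{enumerate}
The first step starts from the energy method for projections \citep{kaufman,ps}. A direct application would lose a power of the diameter of the support, which we avoid by a greedy decomposition. Averaging over random hyperplanes was used for communication lower bounds by \citet{kr}.

\subsection{Two lemmas}

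Let $G\sim\Nor(0,\Id_n)$. For $\psi\in L^1(\R)$ and a finite measure $\rho$ on $\R^n\times\R$, define
\[
N_\psi(\rho)=\E_G\int_\R\Big|\int\psi(s-\langle G,\xi\rangle-\alpha)\,d\rho(\xi,s)\Big|\,d\alpha .
\]
This is subadditive in $\psi$ and in $\rho$, and $N_\psi(\rho)\le\|\psi\|_1|\rho|$. A \emph{box} of radius $r$ is a closed ball for the distance $\max(\|\xi-\xi'\|,|s-s'|)$.

\begin{lemma}[Random projections]\label{lem:proj}
Let $\nu$ be a probability measure on $\R^n$ that gives mass at most $2^{-b}r^{121}$ to every ball of radius $r\le1$. Let $\rho\le\nu\otimes\mathrm{Leb}$ be supported in a box of radius $R\ge1$. Let $\ell\ge1$ and $\psi(z)=e^{\ii\ell z}\varphi(z)$. Then
\[
N_\psi(\rho)\le C\ell^{-40}\big(|\rho|+2^{-b}R\big).
\]
\end{lemma}

\begin{proof}
\textbf{Frequency cutoff.}
We have $\hat\psi(\omega)=e^{-(\omega-\ell)^2/2}$. Fix a smooth function $\vartheta$ equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Define $\psi_0$ by $\hat\psi_0(\omega)=\vartheta(\omega/\ell-1)\hat\psi(\omega)$. Each Schwartz seminorm of $\hat\psi_0(\ell+\cdot)$ is bounded uniformly in $\ell$, and each Schwartz seminorm of $(\hat\psi-\hat\psi_0)(\ell+\cdot)$ is $O(\ell^{-40})$. Therefore
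\[
\|\psi-\psi_0\|_1\le C\ell^{-40},\qquad\int(1+|z|)^{40}|\psi_0(z)|\,dz\le C,
\]
and it is enough to bound $N_{\psi_0}(\rho)$.

\textbf{Energy.}
By Plancherel's theorem, for any finite measure $\rho'$,
\begin{equation}\label{eq:energy}
\E_G\int\Big|\int\psi_0(s-\langle G,\xi\rangle-\alpha)\,d\rho'\Big|^2d\alpha=\iint\mathcal K\,d\rho'\,d\rho',
\end{equation}
where, with $\delta=\|\xi-\xi'\|$,
\[
\mathcal K=\frac1{2\pi}\int|\hat\psi_0(\omega)|^2e^{\ii\omega(s-s')}e^{-\omega^2\delta^2/2}\,d\omega .
\]
On the support of $\hat\psi_0$ we have $\omega\ge\ell/2\ge1/2$. There, $e^{-\omega^2\delta^2/2}$ and its first two derivatives in $\omega$ are bounded by $Ce^{-\ell^2\delta^2/16}$. Integrating by parts twice gives
\[
|\mathcal K|\le C\,\frac{e^{-\ell^2\delta^2/16}}{1+(s-s')^2}.
\]

Let $\Theta$ be the supremum of $\rho(\mathcal B)/r$ over boxes $\mathcal B$ of radius $r\ge1$. Fix $(\xi,s)$ and integrate $|\mathcal K|$ against $d\rho(\xi',s')$. The region $\delta\le1$ contributes at most
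\[
C\int_{\delta\le1}e^{-\ell^2\delta^2/16}\,d\nu(\xi')\le C\int_0^\infty2^{-b}r^{121}\,\ell^2r\,e^{-\ell^2r^2/16}\,dr\le C2^{-b}\ell^{-121}.
\]
In the region $\delta>1$, we have $|\mathcal K|\le C\ell^{-81}\max(\delta,|s-s'|)^{-2}$. Summing over dyadic shells bounds its contribution by $C\ell^{-81}\sum_{j\ge0}4^{-j}2^{j+1}\Theta$. Consequently,
\begin{equation}\label{eq:potential}
\Theta>2^{-b}\ell^{-40}\quad\Longrightarrow\quad\sup_{(\xi,s)}\int|\mathcal K|\,d\rho\le C\ell^{-81}\Theta .
\end{equation}

\textbf{Removing one box.}
Suppose that $\Theta>2^{-b}\ell^{-40}$. Choose a box with center $(\xi_0,s_0)$, radius $r\ge1$ and mass at least $\Theta r/2$, and let $\rho'$ be the restriction of $\rho$ to it. By \eqref{eq:potential}, the quantity \eqref{eq:energy} is at most $C\ell^{-81}|\rho'|^2/r$.

Let $\alpha_0=s_0-\langle G,\xi_0\rangle$. By Cauchy--Schwarz, the range $|\alpha-\alpha_0|\le\ell r$ contributes at most $C\ell^{-40}|\rho'|$ to $N_{\psi_0}(\rho')$. By Markov's inequality, the remaining range contributes at most
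\[
(\ell r)^{-40}\int\E_G\int\big|s-s_0-\langle G,\xi-\xi_0\rangle-z\big|^{40}\,|\psi_0(z)|\,dz\,d\rho'\le C\ell^{-40}|\rho'| .
\]
Hence $N_{\psi_0}(\rho')\le C\ell^{-40}|\rho'|$.

\textbf{Putting things together.}
Replace $\rho$ by $\rho-\rho'$, which satisfies the same hypotheses, and repeat. Each step removes mass at least $2^{-b-1}\ell^{-40}$, so the process stops. The removed pieces contribute at most $C\ell^{-40}|\rho|$ in total. The remainder has $\Theta\le2^{-b}\ell^{-40}$, so its mass is at most $2^{-b}\ell^{-40}R$.
\end{proof}

In the next lemma, the coordinates of $\R^{n+2}$ are numbered from $0$ to $n+1$, and $0/0=0$.

\begin{lemma}[Random rotations]\label{lem:rot}
Let $n\ge121$ and $\sigma_0\ge\dots\ge\sigma_n\ge1$, with $\prod_{k=1}^n\sqrt{\sigma_k}\ge2^{b+6n}$. Put $\Sigma=\Diag(\sigma_0,\dots,\sigma_n,1)$. Let $f$ be a measurable map on $\R^{n+2}$ with at most $2^b$ values. Let $O$ be Haar orthogonal, $m\sim\Nor(0,\frac89\Id_{n+1})$ and $z\sim\Nor(0,\Id_{n+1})$, all independent. Define
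\[
p_M(t)=\PP\big(f(O\Sigma^{1/2}(m+z/3,\,t))=M\;\big|\;O,m\big),\qquad
\Delta(t)=\sum_M\frac{(p_M(t)-p_M(-t))^2}{p_M(t)+p_M(-t)} .
\]
Then $\E[\Delta(t)^2]\le Ct^4$ for every $t\in\R$.
\end{lemma}

\begin{proof}
Since $\Delta\le2$, we may assume $|t|\le1$. We may also replace the indicators of the sets $\{f=M\}$ by continuous functions $f_M\ge0$ with sum $1$. Indeed, the mollified indicators converge almost everywhere and the vectors $O\Sigma^{1/2}(m+z/3,\pm t)$ have densities, so the bound passes to the limit.

\textbf{Step 1: reduction to Fourier decay.}
Let $Z=(m+z/3,Z_{n+1})$, with $Z_{n+1}$ an independent standard Gaussian, so that $Z\sim\Nor(0,\Id)$. Put
\[
\Lambda(O,m)=\int_\R\ell^2\sum_M\Big|\E\big[f_M(O\Sigma^{1/2}Z)\,e^{\ii\ell Z_{n+1}}\;\big|\;O,m\big]\Big|\,d\ell .
\]
The conditional expectation is the Fourier transform of $p_M\varphi$. If $\Lambda<\infty$, these functions are $C^2$ and $\sum_M\|(p_M\varphi)''\|_\infty\le\Lambda$. As $\varphi$ is even, Glaeser's inequality gives
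\[
\Delta(t)\le2\sum_M\Big(\sqrt{p_M(t)}-\sqrt{p_M(-t)}\Big)^2\le\frac{4t^2\Lambda}{\varphi(1)} .
\]
It remains to prove that $\E\Lambda^2\le C$.

\textbf{Step 2: from rotations to shears.}
For $a\in\R^{n+1}$ with $\|a\|\le\frac1{10}$, write
\[
L_a=\begin{pmatrix}\Id&0\\a^\top&1\end{pmatrix}=O_aV_a,
\]
with $O_a$ orthogonal and $V_a$ upper triangular with positive diagonal. Then $\|V_a^{-1}\|_F^2=\|L_{-a}\|_F^2=n+2+\|a\|^2$. The diagonal entries of $V_a^{-1}$ have product $1$, so their sum is at least $n+2$. Expanding the square gives $\|V_a^{-1}-\Id\|_F\le\|a\|$.

Let $T_a=\Sigma^{-1/2}V_a^{-1}\Sigma^{1/2}$. The diagonal of $\Sigma$ is nonincreasing, so this conjugation does not increase the modulus of any entry of an upper triangular matrix. Thus
\[
O_a\Sigma^{1/2}=L_a\Sigma^{1/2}T_a,\qquad\|T_a-\Id\|_F\le\tfrac1{10},\qquad(T_aZ)_{n+1}=\kappa_aZ_{n+1}\ \text{ with }\ |\kappa_a-1|\le\tfrac1{10}.
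\]

Draw $a$ independently, with independent coordinates $a_0\sim\Nor(0,\frac1{400})$ and $a_k\sim\Nor(0,\frac1{400n})$ for $1\le k\le n$, and condition on $\|a\|\le\frac1{10}$. This event has probability at least $\frac12$ by Markov's inequality. Given $(a,m)$, the vector $T_aZ$ is Gaussian with covariance at least $\frac19T_aT_a^\top\succcurlyeq\frac1{16}\Id$. We can therefore write
\[
T_aZ=m'+z'/4,
\]
with $z'\sim\Nor(0,\Id)$ independent of $(a,m,m')$, and $O$ independent of all of these. Given $a$, the law of $m'$ is $\Nor(0,T_aT_a^\top-\frac1{16}\Id)$. Set $X=\Sigma^{1/2}(m'+z'/4)$ and
\[
A(\ell)=\sum_M\Big|\E\big[f_M(OL_aX)\,e^{\ii\ell z'_{n+1}}\;\big|\;O,a,m'\big]\Big|\le1,\qquad\Lambda'=\int_\R\ell^2A(\ell)\,d\ell .
\]
Conditioning on $m'$ and rescaling $\ell$ by $4\kappa_a$ gives $\Lambda(OO_a,m)\le C\,\E[\Lambda'\mid O,a,m]$. The pair $(OO_a,m)$ has the law of $(O,m)$, so $\E\Lambda^2\le C\,\E\Lambda'^2$.

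Let $\PP^*$ be the law under which $a$ is not conditioned and $m'\sim\Nor(0,\frac{15}{16}\Id)$ is independent of $a$. Since $\|\frac{16}{15}(T_aT_a^\top-\Id)\|_F\le\frac14$, the law of $(O,a,m')$ has a density with respect to $\PP^*$ whose second moment is at most $4$. Cauchy--Schwarz, Minkowski's inequality and $A\le1$ now give
\[
\E\Lambda'^2\le2\,(\E^*\Lambda'^4)^{1/2}\le2\Big(\int_\R\ell^2\,(\E^*A(\ell))^{1/4}\,d\ell\Big)^2 .
\]
As $A$ is even, it suffices to prove that $\E^*A(\ell)\le C\ell^{-16}$ for $\ell\ge1$.

\textbf{Step 3: decay under a shear.}
Under $\PP^*$, the vector $X\sim\Nor(0,\Sigma)$ is independent of $a$. Put
\[
\xi=\frac{(X_1,\dots,X_n)}{5\sqrt n},\quad G=20\sqrt n\,(a_1,\dots,a_n),\quad\alpha=4a_0X_0,\quad s=\alpha+\langle G,\xi\rangle+z'_{n+1}.
\]
Then $L_aX=(X_0,\,5\sqrt n\,\xi,\,m'_{n+1}+s/4)$. Adding $X_0$ to the conditioning in $A(\ell)$ can only increase its mean. Given $(O,m',X_0)$, the following hold.
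\begin{itemize}
\item $f_M(OL_aX)$ is a fixed function $\tilde f_M(\xi,s)$.
\item The variables $\xi$, $G$, $\alpha$ and $z'_{n+1}$ are independent, and $G\sim\Nor(0,\Id_n)$.
\item The density of $\alpha$ is at most $5/|X_0|$.
\item The law $\nu$ of $\xi$ is Gaussian with covariance $\Diag(\sigma_1,\dots,\sigma_n)/(400n)$. A ball of radius $r\le1$ therefore has mass at most $(400e)^{n/2}r^n\prod_{k=1}^n\sigma_k^{-1/2}\le2^{-b}r^{121}$.
\end{itemize}

Let $\mathcal B$ be the centered box of radius $R=\ell^8\sqrt{\sigma_0}$, and let $\rho_M=\mathbf 1_{\mathcal B}\,\tilde f_M\cdot(\nu\otimes\mathrm{Leb})$. Then $\sum_M|\rho_M|\le2R$. By Lemma~\ref{lem:proj}, the event $(\xi,s)\in\mathcal B$ contributes to the conditional mean at most
\[
\frac5{|X_0|}\sum_MN_\psi(\rho_M)\le\frac{C\ell^{-40}R}{|X_0|}.
\]
This is at most $C\ell^{-16}$ unless $|X_0|<\ell^{-16}\sqrt{\sigma_0}$, which has probability at most $\ell^{-16}$. Finally, $\E^*[\|\xi\|^2+s^2]\le2\sigma_0$, so $\PP^*((\xi,s)\notin\mathcal B)\le2\ell^{-16}$. Adding the three terms gives $\E^*A(\ell)\le C\ell^{-16}$.
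\end{proof}

\subsection{Final theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We always have $I_i\le\lambda_i$. If $\tau_b^-=0$, we can thus take $\tilde x$ Gaussian. Otherwise, set $\tau_1=\tau_b^-/(2n_0)$. Only the indices with $\lambda_i<\tau_1$ need an argument.

\textbf{The features.}
We partition $\{1,\dots,d\}$ into groups, and call the sum of the $\lambda_j$ in a group its \emph{weight}. Each index with $\lambda_j\ge\tau_1$ forms a group by itself. The other indices are packed greedily into groups of weight in $[\tau_1,2\tau_1)$, with at most one leftover group of smaller weight.

At least $n_0$ groups have weight at least $\tau_1$. This is clear if $\lambda_{n_0+1}\ge\tau_1$. Otherwise, the packed indices have total weight at least $\sum_{j>n_0}\lambda_j\ge(2\ln2)\,b\,\tau_b^-\ge2n_0\tau_1$, which gives the claim.

Let
\[
\tilde x_j=\sqrt{\lambda_j}\,\chi_j\,\zeta_{\mathrm{group}(j)},
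\]
where the $\chi_j$ are uniform signs, there is one standard Gaussian $\zeta$ per group, and all these variables are independent. Then $\E[\tilde x^{\otimes2}]=D$. Khintchine's inequality given the Gaussians, followed by Minkowski's inequality, bounds the $L^8$ norm of $\langle u,\tilde x\rangle$ by $\sqrt7\cdot\sqrt7$ times its $L^2$ norm. So the law of $Q\tilde x$ is in $\mathcal P(D)$ for every $Q$.

\textbf{The masking groups.}
Fix $i$ with $\lambda_i<\tau_1$. Call \emph{masks} the groups of weight at least $\tau_1$ that do not contain $i$. Let $\sigma_0\ge\dots\ge\sigma_n$ be their weights. Then $n\ge n_0-2=121$ and $\sigma_0\le1$.

Consider the sum $\frac12\sum_{j>n_0}\log_2(1+\lambda_j/\tau_1)$, which is at least $b$. A packed or leftover group contributes less than $2$. An index with $\lambda_j\ge\tau_1$ contributes at most $\frac12\log_2(\lambda_j/\tau_1)+\frac12$. The heaviest mask can be taken to be either packed or equal to $\{1\}$, so it contributes less than $2$. Hence
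\[
b\le\frac12\sum_{k=1}^n\log_2(\sigma_k/\tau_1)+2n+6 .
\]
With $\tau=2^{-18}\tau_1$, the numbers $\sigma_k/\tau$ satisfy the hypotheses of Lemma~\ref{lem:rot}. Note that $\tau\le1$.

\textbf{Conditioning.}
Let $\mathcal G$ be generated by the signs $(\chi_j)_{j\ne i}$ and by the Gaussians of the groups that are not masks. Write $\chi=\chi_i$ and $t=\sqrt{\lambda_i}\,\zeta_{\mathrm{group}(i)}$. Then
\[
\tilde x=\sum_{k=0}^n\sqrt{\sigma_k}\,\zeta_ku_k+\chi te_i+x^\circ .
\]
Here $t$, $x^\circ$ and the $u_k$ are $\mathcal G$-measurable, and the family $(u_0,\dots,u_n,e_i)$ is orthonormal and orthogonal to $x^\circ$.

Fix $Q$ and $\|v\|\le2$. The gradient is $rQ\tilde x$, with residual $r=\langle\tilde x,v\rangle-\varepsilon$. Let $\beta_k=\sqrt{\sigma_k}\langle u_k,v\rangle$, so that $\|\beta\|\le2$, and let $\varsigma^2=1-\|\beta\|^2/8\in[\frac12,1]$. Write $\zeta=(\zeta_0,\dots,\zeta_n)$. Comparing covariances shows that, given $\mathcal G$,
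\[
\big(\zeta,\ \langle\beta,\zeta\rangle-\varepsilon\big)\quad\text{has the law of}\quad\big(m+z/3,\ \tfrac98\langle\beta,m\rangle+\varsigma\eta\big),
\]
where $m,z$ are as in Lemma~\ref{lem:rot} and $\eta$ is an independent standard Gaussian. In this representation,
\[
r=\bar r+\delta,\qquad\bar r=\tfrac98\langle\beta,m\rangle+\langle x^\circ,v\rangle,\qquad\delta=\chi v_it+\varsigma\eta .
\]
Neither $\bar r$ nor $\varsigma$ depends on $v_i$. The message is a function of $(\mathcal G,m,z,\chi,r)$, and the score of this experiment for $v_i$ is $(\chi t\delta-v_it^2)/\varsigma^2$. With $\mathcal F=\sigma(\mathcal G,m,r)$, Jensen's inequality gives
\begin{equation}\label{eq:score}
I_i(Q,v)\le C\,\E\big[t^2\delta^2\,(\E[\chi\mid M,\mathcal F])^2\big]+C\,\E t^4 .
\end{equation}

\textbf{Guessing the sign.}
Let
\[
p_M^\pm=\PP(M\mid\mathcal F,\chi=\pm1),\qquad\Delta=\sum_M\frac{(p_M^+-p_M^-)^2}{p_M^++p_M^-}.
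\]
These probabilities are over $z$ alone. Therefore $\Delta$ is a function of $(Q,\mathcal G,m,r)$ that does not involve $v$. By Bayes' formula,
\[
\big|\E[\chi\mid M,\mathcal F]\big|=\Big|\tanh\Big(\frac{v_it\delta}{\varsigma^2}+\frac12\ln\frac{p_M^+}{p_M^-}\Big)\Big|\le4|t\delta|+\frac{|p_M^+-p_M^-|}{p_M^++p_M^-}.
\]
We have $\PP(M\mid\mathcal F)\le p_M^++p_M^-$ and $\E[t^4(1+\delta^4)]\le C\lambda_i^2$. So \eqref{eq:score} gives
\[
I_i(Q,v)\le C\lambda_i^2+C\,\E[t^2\delta^2\Delta].
\]

Given $(\mathcal G,m)$, the density $\phi$ of $r$ is a mixture of two Gaussian densities with means $\bar r\pm v_it$ and variance $\varsigma^2$. Thus
\[
(r-\bar r)^2\phi(r)\le\frac{CY}{1+r^2},\qquad Y=(1+t^2+\bar r^2)^2 .
\]
Since $\|\beta\|\le2$ and $\Tr D\le1$, each moment of $\bar r$ is bounded by a universal constant. Hence $\E[t^8Y^2]\le C\lambda_i^4$. By Cauchy--Schwarz,
\begin{equation}\label{eq:free}
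I_i(Q,v)\le C\lambda_i^2\bigg(1+\Big(\E_{\mathcal G,m}\int_\R\frac{\Delta^2}{t^4}\,\frac{dr}{1+r^2}\Big)^{1/2}\bigg),
\end{equation}
and the right side does not depend on $v$.

\textbf{Averaging over $Q$.}
Fix $\mathcal G$ and $r$. The law of $Q$ is unchanged if we multiply it on the right by an independent Haar orthogonal map of $\mathrm{span}(u_0,\dots,u_n,e_i)$, extended by the identity. Such a map fixes $x^\circ$. Apply Lemma~\ref{lem:rot} with weights $\sigma_k/\tau$, at the point $t/\sqrt\tau$, to
\[
f(X)=\Enc\Big(rQ\Big(\sqrt\tau\sum_{k=0}^nX_ku_k+\sqrt\tau\,X_{n+1}e_i+x^\circ\Big)\Big).
\]
This gives $\E_{Q,m}\Delta^2\le Ct^4/\tau^2$. By \eqref{eq:free} and Jensen's inequality, $\E_Q\sup_vI_i\le C\lambda_i^2/\tau$. Since $\lambda_i+\tau_b^-\le C\tau$, the theorem follows.
\end{proof}

For Remark~\ref{rem:gauss}, let $\tau_1$ be the level defined there and make every group a singleton, so that $\tilde x$ is Gaussian. There are then more than $n_0$ masks, and $b\le\frac12\sum_{k\ge1}\log_2(\sigma_k/\tau_1)$. The rest of the proof is unchanged.

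\section{Construction of the compressor}\label{app:upper}

\subsection{Proof principle}

Let $\beta(\tau)=\frac12\log_2\det(\Id+D/\tau)$ and $\df(\tau)=\sum_j\lambda_j/(\lambda_j+\tau)$. Throughout this appendix,
\[
\tau=2^{26}\tau_b^+,\qquad h=\lceil2\df(\tau)\rceil,\qquad B=\big\lceil72\cdot34^h\,2^{\beta(\tau)}\big\rceil .
\]
Since $-s\beta'(s)=\df(s)/(2\ln2)$ and $\df$ is decreasing, integrating over $[\tau_b^+,\tau]$ gives
\begin{equation}\label{eq:budget}
\beta(\tau)+13\df(\tau)\le b .
\end{equation}

The seed contains a matrix $\Phi\in\R^{h\times d}$ with independent $\Nor(0,1)$ entries. The decoder uses a symmetric matrix $\hat H$ with spectrum $D$. We take $\hat H=H$ for Theorem~\ref{thm:upper}, but Theorem~\ref{thm:rates} also needs other choices. Define
\[
S=\Phi\hat H\Phi^\top+h\tau\Id,\qquad\Pi=\Phi^\top S^{-1}\Phi,\qquad\|Y\|_*^2=Y^\top S^{-1}Y/h,
\]
\[
\mathcal E=\big\{\det(S/(h\tau))^{1/2}\le72\cdot2^{\beta(\tau)}\big\},\qquad A=\E[\mathbf 1_{\mathcal E}\Pi].
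\]
Lemma~\ref{lem:hash} transmits an unbiased estimate $\hat Y$ of the sketch $Y=\Phi g$. The decoder returns $\mathbf 1_{\mathcal E}A^{-1}\Phi^\top S^{-1}\hat Y$, and Lemma~\ref{lem:sketch} controls $A^{-1}$. Estimates of the latter kind are standard in sketching \citep{dllm}. The random signs in Lemma~\ref{lem:hash} are borrowed from \citet{ccf}.

\subsection{Two lemmas}

\begin{lemma}[Inverting the sketch]\label{lem:sketch}
We have $A\succcurlyeq\frac1{24}(\hat H+\tau\Id)^{-1}$.
\end{lemma}

\begin{proof}
Work in an eigenbasis of $\hat H$, and let $\phi_j$ be the columns of $\Phi$. Changing the sign of one column preserves $S$, so $A$ is diagonal. By the Sherman--Morrison formula,
\[
\Pi_{jj}=\frac{\gamma_j}{1+\lambda_j\gamma_j},\qquad\gamma_j=\phi_j^\top(S-\lambda_j\phi_j^{\otimes2})^{-1}\phi_j\le\frac{\|\phi_j\|^2}{h\tau}.
\]
Thus $\E\gamma_j\le1/\tau$ and $\E\gamma_j^2\le3/\tau^2$, and concavity gives $\E\Pi_{jj}\le1/(\lambda_j+\tau)$. It follows that
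\[
h\tau\,\E\Tr S^{-1}=h-\sum_j\lambda_j\E\Pi_{jj}\ge h-\df(\tau)\ge h/2 .
\]
Hence $\E\gamma_j\ge\E\Tr S^{-1}\ge1/(2\tau)$. By Cauchy--Schwarz,
\[
\E\Pi_{jj}\ge\frac{(\E\gamma_j)^2}{\E\gamma_j+\lambda_j\E\gamma_j^2}\ge\frac1{12(\lambda_j+\tau)} .
\]

Expanding in principal minors and using $\E\det(\Phi_J^\top\Phi_J)\le h^{|J|}$ for each set $J$ of columns, we get $\E\det(S/(h\tau))\le\det(\Id+D/\tau)$. So $\PP(\mathcal E^c)\le72^{-2}$. Also $\|\Pi_{jj}\|_{L^2}\le\min(1/\lambda_j,\sqrt3/\tau)\le3/(\lambda_j+\tau)$. Therefore $\E[\mathbf 1_{\mathcal E^c}\Pi_{jj}]\le1/(24(\lambda_j+\tau))$, which proves the lemma.
\end{proof}

\begin{lemma}[Unbiased hashing]\label{lem:hash}
There is a randomized encoding of $Y\in\R^h$ with $2^{h+1}B$ values, which does not depend on $S$, with the following property. On $\mathcal E$, a decoder that knows $S$ outputs $\hat Y$ such that $\E\hat Y=Y$ and, for all $u\in\R^h$,
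\[
\E\langle u,\hat Y\rangle^2\le C(1+\|Y\|_*)\langle u,Y\rangle^2+C(1+\|Y\|_*)^3\,u^\top Su .
\]
\end{lemma}

\begin{proof}
\textbf{Encoder.}
Consider the nested dyadic partitions of $\R^h$ into half-open cubes of side $2^j\sqrt{h\tau}$, for levels $j\ge0$. The seed contains a level $J$ with $\PP(J=j)=2^{-j-1}$. It also contains, for every cube, an independent uniform label in $\{1,\dots,B\}$ and an independent uniform sign.

The encoder finds the cube of level $J$ that contains $Y$. It rounds $Y$ to a vertex of this cube, without bias and independently across coordinates. It sends the label of the cube, its sign, and the $h$ bits that locate the vertex within the cube.

\textbf{Lists.}
A cube of level $j$ has diameter at most $2^j$ for $\|\cdot\|_*$. Call it \emph{admissible} if $j=0$ or if it is disjoint from $\{\|\cdot\|_*\le2^j\}$. Children of admissible cubes are admissible. So the cube of level $j$ containing $Y$ is admissible exactly when $j\le j^*$, for some $j^*$ with $2^{j^*}\le1+\|Y\|_*$. An admissible cube is \emph{maximal} if its parent is not admissible.

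Let $\mathcal L_j$ be the list of cubes of level $j$ contained in $\{\|\cdot\|_*\le2^{j+2}\}$. Any cube of level $j$ whose parent is not admissible belongs to $\mathcal L_j$. In particular, the cube of level $j$ containing $Y$ belongs to $\mathcal L_j$ for all $j\ge j^*$. By scaling, all lists have the same size $L$. Comparing volumes gives, on $\mathcal E$,
\[
L\le(32\pi e)^{h/2}\det(S/(h\tau))^{1/2}\le72\cdot17^h\,2^{\beta(\tau)}\le B/h .
\]

\textbf{Decoder.}
Let $p=(1-1/B)^{L-1}\ge1/e$. Suppose that exactly one cube of $\mathcal L_J$ carries the received label, and that this cube is maximal. The decoder then takes the designated vertex of this cube. It multiplies it by $2^{J+1}/p$, by the received sign, and by the sign of the decoded cube. In all other cases it outputs $0$.

\textbf{Mean and second moment.}
The true cube is decoded only if $J=j^*$, and then with probability $p$. This case contributes $Y$ to the mean. Its contribution to the second moment is at most
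\[
e\,2^{j^*+1}\big(\langle u,Y\rangle^2+4^{j^*}h\tau\|u\|^2\big),\qquad\text{where }h\tau\|u\|^2\le u^\top Su .
\]
A wrong cube can be decoded only if the true one is not in $\mathcal L_J$, which requires $J<j^*$. Given $J=j$, this has probability at most $L/B\le1/h$. The two signs are then independent, so the contribution to the mean is zero. Every vertex $Y'$ of a cube of $\mathcal L_j$ satisfies $\langle u,Y'\rangle^2\le h\,4^{j+2}\,u^\top Su$. Wrong cubes therefore contribute at most $C\sum_{j<j^*}8^j\,u^\top Su$ to the second moment.
\end{proof}

\subsection{Final theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\hat g=\mathbf 1_{\mathcal E}A^{-1}\Phi^\top S^{-1}\hat Y$, with $Y=\Phi g$. For each fixed input, $\E\hat g=A^{-1}\E[\mathbf 1_{\mathcal E}\Pi]\,g=g$.

\textbf{Covariance.}
Let $g=g(w)$ with $\|w\|\le1$. Model~\ref{model} and H\"older's inequality give $\|\langle u,g\rangle\|_{L^4}^2\le Cu^\top Hu$ for all $u\in\R^d$. This is the only property of $g$ that we use. We have
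\[
\Phi H\Phi^\top\preccurlyeq\Gamma S,\qquad\Gamma=1+\|H-\hat H\|\,\|\Phi\|^2/(h\tau).
\]
Given $\Phi$, it follows that $\|\langle u',Y\rangle\|_{L^4}^2\le C\Gamma\,u'^\top Su'$ for all $u'\in\R^h$, and hence that $\E\|Y\|_*^4\le C\Gamma^2$. On $\mathcal E$, Lemma~\ref{lem:hash} then gives $\E[\langle u',\hat Y\rangle^2\mid\Phi]\le C\Gamma^{3/2}u'^\top Su'$. Taking $u'=S^{-1}\Phi A^{-1}u$, we get
\[
\E[\hat g^{\otimes2}]\preccurlyeq CA^{-1}\,\E[\mathbf 1_{\mathcal E}\Gamma^{3/2}\Pi]\,A^{-1}.
\]
By Lemma~\ref{lem:sketch} and $\|H-\hat H\|\le1$,
\begin{equation}\label{eq:robust}
\E[\hat g^{\otimes2}]\preccurlyeq C(\hat H+\tau_b^+\Id)+C_{D,b}\,\|H-\hat H\|\,\Id ,
\end{equation}
where $C_{D,b}$ depends only on $D$ and $b$. For $\hat H=H$ this is the claimed bound.

\textbf{Message length.}
By \eqref{eq:budget}, $\log_2(2^{h+1}B)\le\beta(\tau)+13\df(\tau)+15\le b+15$. We remove the excess by partial participation, in the spirit of the simulation argument of \citet{act}. The client sends the last $b-1$ bits of its message. It adds one bit that tells whether the first $16$ bits equal a shared uniform string. If they do, the server outputs $2^{16}\hat g$, and otherwise it outputs $0$. This preserves the mean and multiplies \eqref{eq:robust} by $2^{16}$.
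\end{proof}

\section{Proofs of the applications}\label{app:rates}

\subsection{Proof of Corollary~\ref{cor:trace}}

Both upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, take the features of Theorem~\ref{thm:lower} and write $g=g(w_*)$. At $v=0$, the score for $v_i$ is $\langle q_i,g\rangle$. Unbiasedness and Cauchy--Schwarz give, whenever $q_i^\top\ania q_i$ is finite,
\[
\lambda_i=\E\big[\langle q_i,\Comp(g)\rangle\,\E[\langle q_i,g\rangle\mid M,U]\big]\le\big(q_i^\top\ania q_i\big)^{1/2}\big(\E_UI_i(Q,0)\big)^{1/2}.
\]
Thus $\Tr(\ania H^{-1})\ge\sum_i\lambda_i/\E_UI_i(Q,0)$. By Jensen's inequality and Theorem~\ref{thm:lower}, the mean of the right side over $Q$ is at least $c\sum_i(1+\tau_b^-/\lambda_i)$.

If $\ania\preccurlyeq aH$ for all $Q$, the same inequality with $i=d$ gives $\E_UI_d(Q,0)\ge\mu/a$. Theorem~\ref{thm:lower} then forces $\tau_b^-\le Ca\mu$, which gives the stated bound on $b$. \qed

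\subsection{Proof of Theorem~\ref{thm:rates}}

\textbf{Lower bound.}
Let $s_i=(1+\tau_b^-/\lambda_i)/K$ and $S_m=\sum_{i\le m}s_i$. Fix $1\le m\le d$, and set $\rho_i^2=\min(1,\lambda_m/S_m)\,s_i/\lambda_i$ for $i\le m$. Then $\sum_i\rho_i^2\le1$. Take the features of Theorem~\ref{thm:lower} with $Q$ Haar, and let $w_*=Q\theta$. The coordinates $\theta_i$, $i\le m$, are independent with the cosine-squared density on $[-\rho_i,\rho_i]$, and the others are zero.

Condition on $Q$ and on all the randomness of the protocol. Each query is then a function of the previous messages. The transcript takes finitely many values, with smooth probabilities whose support does not depend on $\theta$. By the chain rule, its Fisher information about $\theta_i$ is at most $\sum_{k\le K}\sup_{\|v\|\le2}I_i^{(k)}(Q,v)$, where $I_i^{(k)}$ refers to the $k$-th encoder. Van Trees' inequality, Jensen's inequality and Theorem~\ref{thm:lower} give
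\[
\mathcal R_K\ge\frac12\sum_{i\le m}\frac{\lambda_i}{C\lambda_i/s_i+\pi^2/\rho_i^2}\ge c\sum_{i\le m}\min(s_i,\lambda_i\rho_i^2)=c\min(S_m,\lambda_m).
\]
Now let $m$ be the largest index with $S_m\le\lambda_m$, or $0$ if there is none. Using the bound at $m$ (if $m\ge1$) and at $m+1$ (if $m<d$), we get $\mathcal R_K\ge c(S_m+\lambda_{m+1})\ge c\,\Psi_K(\tau_b^-)$.

\textbf{Upper bound.}
Use the compressor of Theorem~\ref{thm:upper} with independent seeds, and always query $w=0$. The average $\bar g$ of the decoded gradients has mean $-Hw_*$ and covariance at most $C(H+\tau_b^+\Id)/K$. The estimator $\hat w=-\sum_{i\le m}\lambda_i^{-1}\langle q_i,\bar g\rangle q_i$ has expected excess loss at most
\[
\lambda_{m+1}+\frac CK\sum_{i\le m}(1+\tau_b^+/\lambda_i).
\]
It remains to minimize over $m$.

\textbf{Unknown $H$.}
Here $O(\cdot)$ may depend on $D$ and $b$, but is uniform over the model. Split the steps into four equal phases. By \eqref{eq:robust}, decoding with $\hat H=D$ gives unbiased gradients with second moment $O(1)$.

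In each of the first two phases, query $0,e_1,\dots,e_d$ equally often and estimate $He_j=\nabla F(e_j)-\nabla F(0)$. Take the nearest symmetric matrix with spectrum $D$. This gives independent estimates $\hat H_1,\hat H_2$ with $\E\|\hat H_l-H\|^2=O(1/K)$.

In the third phase, query $0$ and let $w'$ be the projection of $-\hat H_1^{-1}\bar g$ on the unit ball. Then $\E\|w'-w_*\|^2=O(1/K)$, and $w'$ is independent of $\hat H_2$.

In the last phase, query $w'$, decode with $\hat H_2$, and call $\bar g'$ the average. Output $\hat w=w'-\hat H_2^{-1}\bar g'$, so that
\[
\hat w-w_*=(\Id-\hat H_2^{-1}H)(w'-w_*)-\hat H_2^{-1}\big(\bar g'-\nabla F(w')\big).
\]
The first term has second moment $O(K^{-2})$. The second is conditionally centered. By \eqref{eq:robust}, it contributes at most $\frac CK\Tr\big((H+\tau_b^+\Id)H^{-1}\big)+O(K^{-3/2})$ to the excess loss. \qed

\subsection{Proof of Corollary~\ref{cor:power}}

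We have $\sum_j\ln(1+j^{-\alpha}/\tau)\le\tau^{-1/\alpha}\int_0^\infty\ln(1+u^{-\alpha})\,du$, so $\tau_b^+\lesssim b^{-\alpha}$.

Let $m=\max(b,n_0+1)$, so that $m-n_0\ge b/(n_0+1)$. Keeping only the indices $n_0<j\le m$ in the definition of $\tau_b^-$ gives $\lambda_m/\tau_b^-\le4^{n_0+1}$. Thus $\tau_b^-\gtrsim b^{-\alpha}$. The same argument applies to the level of Remark~\ref{rem:gauss}.

For $\tau\asymp b^{-\alpha}$ and $d\ge K$, we finally get
\[
\Psi_K(\tau)\asymp\min_{m\ge1}\Big\{m^{-\alpha}+\frac mK+\frac{m^{\alpha+1}}{b^\alpha K}\Big\}\asymp K^{-\frac\alpha{\alpha+1}}+(b^\alpha K)^{-\frac\alpha{2\alpha+1}},
\]
and Theorem~\ref{thm:rates} concludes the proof. \qed

\end{document}
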